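# Stochastic Feedforward Neural Networks: Near-Maximal Depth Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sigmoid belief network with one hidden layer of $2^{s-1}-1$ units can approximate every probability distribution on $s$ bits. We show that almost as many units are needed to imitate, even very roughly, a single polynomial-size network with two hidden layers. For every $\varepsilon>0$ there is such a network whose output distribution is at total variation distance at least $1-\varepsilon$ from that of every shallow network with at most $c_\varepsilon 2^s/(s\log s)$ hidden units. The weights are unrestricted, and no complexity assumption is made. For small $\varepsilon$, no distribution is harder by more than a factor $O(\log s)$. The same separation holds between restricted Boltzmann machines and shallow feedforward networks. For a second small deep network we determine the asymptotic error of the best shallow approximation at every width: it is optimal to store one output string per hidden unit. Finally, we show that the minimum width of a shallow universal approximator of Markov kernels with $d$ inputs and $s\ge2$ outputs is $\Theta(2^{d+s}/(d+1))$, and exactly $2^{s-1}-1$ when $d=0$.

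## 1 Introduction

A stochastic feedforward network assigns to each input a probability distribution over outputs. Merkh and Montúfar (2019) asked how deep and shallow networks of this kind compare in the number of units needed to approximate a target to a given accuracy. They constructed universal approximators of both types. These are all exponentially large, and the shallow ones have the fewest units.

Universal approximation can give only part of the comparison, because parameter counting makes it exponentially expensive at every depth. The remaining question concerns targets that a *small* deep network can generate. Can a shallow network of moderate size generate them too?

Parameter counting does not help here, since a small deep network has few parameters. The deterministic version of the question is also a long-standing difficulty. To our knowledge, no superpolynomial separation is known between threshold circuits with one and two hidden layers when the weights are unrestricted.

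The stochastic setting has an additional feature, emphasized by Merkh and Montúfar: the outputs may have to be correlated. In a shallow network, all correlations must arise from one sum of independent random vectors. We show that this restriction produces nearly the largest separation possible. In summary, with $s$ outputs:

- *Some network with two hidden layers of polynomial size cannot be approximated within total variation distance $0.99$ by a shallow network, with any weights, unless that network has $\Omega(2^s/(s\log s))$ hidden units. The bound is optimal up to the factor $\log s$, even among all target distributions.*

- *Another such network generates the uniform distribution on $N=2^{s-o(s)}$ strings, and the least error of a shallow network with $m\le N$ hidden units is $1-m/N+o(1)$.*

- *The first lower bound also holds for a target represented by a restricted Boltzmann machine of polynomial size.*

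- *The minimum width of a shallow universal approximator with $d$ inputs is $\Theta(2^{d+s}/(d+1))$. Without inputs it is exactly $2^{s-1}-1$.*

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 states the results. Section 5 proves lower bounds for shallow networks, and Section 6 constructs the targets to which they apply. Section 7 treats arbitrary targets, and Section 8 lists open problems.

## 2 Overview of Previous Works and Results

Universal approximation by deep belief networks was established by Sutskever and Hinton (2008) and refined by Le Roux and Bengio (2010) and Montúfar and Ay (2011). Smirnov (2026) showed that strictly positive distributions can be represented exactly.

For shallow networks, Montúfar (2015) and Merkh and Montúfar (2019) showed that a width of order $2^{d+s}$ is sufficient and a width of order $2^{d+s}/(d+s)$ is necessary. The latter work leaves open both the tightness of these bounds and the comparison of directed with undirected networks (Section 5.3 there).

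Several separations between probability models are known. Montúfar and Morton (2015) separated restricted Boltzmann machines (RBMs) exponentially from mixtures of product distributions. A shallow network with $m$ hidden units is a mixture of $2^m$ products, so counting mixture components gives only linear lower bounds on $m$. Martens et al. (2013) proved exponential lower bounds for RBMs with bounded weights. Reinhart and De les Coves (2026) separated classes of Boltzmann machines, assuming either bounds on the weights or that the polynomial hierarchy does not collapse. We know of no earlier superpolynomial depth separation for sigmoid belief networks with unrestricted weights.

For deterministic networks, exponential separations are available on real inputs (Eldan and Shamir, 2016; Safran, 2026). On binary inputs, exponential lower bounds for depth two restrict the weights (Hajnal et al., 1993) or replace the output threshold by another gate (Tomar, 2026). See Kane and Williams (2016) for polynomial bounds in the unrestricted case.

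Our results are also lower bounds for sampling, a subject developed by Viola (2012). Lovett and Viola (2012) used codes as hard targets. Viola (2014) and Byramji et al. (2026) used randomness extractors. Our evasive sets are related to the two-source extractors of Chor and Goldreich (1988). We obtain them from limited independence, an idea used for extractors by Trevisan and Vadhan (2000); see also Alrabiah et al. (2025). Other borrowed tools are credited where they appear.

## 3 Markov Kernels and Stochastic Networks

### Distributions and Networks

We follow the notation of Merkh and Montúfar (2019). The distributions on $\{0,1\}^s$ form the simplex $\Delta_s$. The Markov kernels from $\{0,1\}^d$ to $\{0,1\}^s$ form the polytope $\Delta_{d,s}$.

Given the state $h$ of one layer, the units of the next layer are independent. A unit with weights $w$ and bias $b$ is *active*, that is, takes the value $1$, with probability $\sigma(w\cdot h+b)$, where $\sigma(t)=1/(1+e^{-t})$. The kernels represented with hidden layers of sizes $m_1,\dots,m_L$ form the set $F_{d,m_1,\dots,m_L,s}$. A bar denotes closure. A network is *shallow* if $L=1$. When $d=0$, the first hidden layer consists of independent bits and the model is a subset of $\Delta_s$.

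An RBM with $m$ hidden units represents the distributions whose logarithm is an affine function plus $m$ terms $\operatorname{sp}(w_j\cdot y+b_j)$, where $\operatorname{sp}(t)=\ln(1+e^t)$.

We measure errors in total variation:
$$
\|p-q\|_{\rm TV}=1-\sum_y\min\{p(y),q(y)\},\qquad 
\operatorname{err}_m(q)=\inf_{p\in F_{0,m,s}}\|p-q\|_{\rm TV}.
$$
We write $d_H$ for Hamming distance, $\log$ for the binary logarithm, and $[m]=\{1,\dots,m\}$. For $z\in\mathbb R^s$, the string $H(z)\in\{0,1\}^s$ indicates the positive entries of $z$.

### Lookup Networks

We will use the following construction (Merkh and Montúfar, 2019, Lemma 8 and Proposition 10). Suppose that $q$ is supported on $y^0,\dots,y^m$, with positive probabilities $q_0,\dots,q_m$. Put $h_0=1$, and activate hidden unit $j$ with probability $q_j/(q_0+\dots+q_j)$. The largest active index is then $j$ with probability $q_j$, and in that case
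$$
H\Big(\sum_{l=0}^m 2^l h_l\,(2y^l-\mathbf 1)\Big)=y^j. \tag{1}
$$
Scaling the output weights to infinity shows that $q\in\overline{F_{0,m,s}}$. We call this a *lookup network*.

## 4 Results for Deep and Shallow Networks

### One Hidden Layer Against Two

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ with the following property. For all sufficiently large $s$, there is a $q\in\overline{F_{0,s,s^7,s}}$ such that*
$$
\operatorname{err}_m(q)\ge 1-\varepsilon\qquad\text{for all } m\le c\,\frac{2^s}{s\log s}.
$$

For a target with slightly smaller support, we can determine the whole error curve.

**Theorem 2.** *For all sufficiently large $s$, there is a $q\in\overline{F_{0,s,s^7,s}}$, uniform on a set of $N=2^{s-O(\sqrt s\log^2 s)}$ strings, such that*
$$
\operatorname{err}_m(q)=\max\{1-m/N,\,0\}+o(1)
$$
*as $s\to\infty$, uniformly in $m$.*

A lookup network attains this error. Thus no shallow network can gain an asymptotic advantage from the short description of the target.

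In both theorems, deep networks with polynomially bounded weights come within $o(1)$ of the target (Section 6.2). Both theorems also apply to kernels with any number of inputs. Indeed, the kernel with all rows equal to $q$ lies in $\overline{F_{d,s,s^7,s}}$, and every row of a shallow kernel lies in $F_{0,m,s}$. This remains true if the activation probabilities of the hidden layer are arbitrary functions of the input.

### Directed Against Undirected Networks

**Theorem 3.** *Theorem 1 also holds with $q$ in the closure of the RBM model with $s$ visible and $s^7$ hidden units.*

### Arbitrary Targets

The next result shows that, for $\varepsilon<e^{-2}$, the width in Theorems 1 and 3 is within a factor $O(\log s)$ of the best possible.

**Proposition 4.** *If $m\ge 2^{s+1}/(s+1)$, then $\operatorname{err}_m(q)\le 1-e^{-2}$ for every $q\in\Delta_s$.*

Let $m^*(d,s)$ be the least $m$ for which $\overline{F_{d,m,s}}=\Delta_{d,s}$.

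**Theorem 5.** *For $d\ge0$ and $s\ge2$,*
$$
\frac{2^d(2^{s-1}-1)}{d+1}\le m^*(d,s)\le\frac{2^{d+s+1}}{d+1}.
$$
*Moreover, $m^*(0,s)=2^{s-1}-1$.*

The two bounds differ by a factor of at most eight. In particular, parameter counting gives the wrong order for shallow networks when $s/(d+1)\to\infty$.

## 5 Proofs for Shallow Networks

We consider targets concentrated on a set that is difficult to hit by adding two independent vectors and taking signs. The argument has three steps.

- If the output lies in this set, then in almost every split of the random variables into two groups, one group alone nearly determines it.
- Such a group almost always owes this property to one rarely active unit. That unit has a short list of strings which contains the output.
- Treating that unit and the rest of the network as two independent vectors limits the number of strings it can usefully produce.

### 5.1 Notation

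Put $k=\lceil s\log s\rceil$ and $\kappa=1/(6k)$. A *grid* is a $k\times k$ array of strings
$$
\big(H(a_t+a'_{t'})\big)_{t,t'\in[k]},\qquad a_t,a'_{t'}\in\mathbb R^s.
$$
For $\alpha\in(0,1]$, a set $S\subseteq\{0,1\}^s$ is *$\alpha$-evasive* if every grid contains fewer than $\alpha k^2$ distinct elements of $S$. Fix such a set.

Fix also a shallow network without inputs. Its hidden units $h_1,\dots,h_m$ are independent. Let $\pi_j=\Pr(h_j=1)$, let $w_j\in\mathbb R^s$ be the outgoing weights of unit $j$, and let $b$ be the output bias. Replacing $h_j$ by $1-h_j$ where necessary, we assume $0<\pi_j\le1/2$.

We first discretize the output noise. Let $\eta_1,\dots,\eta_s$ be independent and uniform on the values $\sigma^{-1}((t-\frac12)/s^2)$, $t\in[s^2]$. Put
$$
Z=b+\eta+\sum_j h_jw_j,\qquad Y=H(Z).
$$
For every real $z$, the probability $\Pr(z+\eta_i>0)$ is within $s^{-2}$ of $\sigma(z)$. The law $p$ of $Y$ is therefore within $1/s$ of the network's distribution, and we work with $p$. Write $X=(h,\eta)$ for the $m+s$ independent variables.

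Let $\theta>0$ satisfy
$$
\theta\le 2^{-0.9s},\qquad m\theta\le s. \tag{2}
$$
Define
$$
T=\{y\in S:p(y)\le\theta\},\qquad p_j(y)=\Pr(Y=y\mid h_j=1),\qquad L_j=\{y\in T:p_j(y)\ge s^{-7}\}.
$$
Note that $|S\setminus T|\le1/\theta$. We call $L_j$ the *list* of unit $j$. We say that $j$ *explains* the output if $h_j=1$ and $Y\in L_j$.

Throughout, $s$ is sufficiently large, and $C$ denotes absolute constants. In Sections 5.2–5.4, each $o(1)$ is bounded by a function of $s$ alone.

### 5.2 Two Independent Summands

**Lemma 6.** *Let $A,B$ be independent random variables with finitely many values, and let $V=H(\phi(A)+\psi(B))$ for maps $\phi,\psi$ into $\mathbb R^s$. Let $E$ be an event determined by $(A,B)$ on which $V\in S$. Suppose that, for every $y$,*
$$
\Pr(E,V=y\mid A)\le\kappa,\qquad \Pr(E,V=y\mid B)\le\kappa,\qquad \Pr(E,V=y)\le\kappa/k.
$$
*Then $\Pr(E)\le2\alpha$.*

*Proof.* Form a grid from $k$ independent copies of $A$ and $k$ independent copies of $B$. Mark the positions at which $E$ holds. Condition on the two variables defining one marked position. The probability that another marked position holds the same string is at most
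$$
k\kappa+k\kappa+k^2\kappa/k=1/2,
$$
where the terms account for its row, its column, and all other positions. The expected number of distinct elements of $S$ in the grid is thus at least $k^2\Pr(E)/2$. By evasiveness it is at most $\alpha k^2$. ∎

### 5.3 One Unit Explains the Output

We use two distributions on triples of subsets of a finite set. In the first, $I_1,I_2$ are independent and uniform, and $I_3=I_1\triangle I_2$. In the second, each element independently chooses, uniformly, one of the six ways of belonging to exactly one or two of the sets. In both, each set is uniform and no element belongs to all three.

The next lemma combines the Fourier analysis of linearity testing (Bellare et al., 1996) with a calculation from Kalai's (2002) proof of Arrow's theorem.

**Lemma 7.** *Put $\delta=1/250$. Let $g$ be a $\{0,1\}$-valued function on the subsets of a finite set, and let $I$ be a uniform subset. Suppose that $\mathbb E g(I)\ge\frac12-\delta$, and that $\mathbb E[g(I_1)g(I_2)g(I_3)]\le\delta$ under both distributions. Then some element $j$ satisfies*
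$$
\Pr\big(g(I)\ne \mathbf 1[j\in I]\big)\le7\delta.
$$

*Proof.* Write $\hat g(U)=\mathbb E[g(I)(-1)^{|U\cap I|}]$. The first distribution gives $\sum_U\hat g(U)^3\le\delta$. We also have
$$
\hat g(\emptyset)^3\ge\tfrac18-\tfrac34\delta,\qquad \sum_{U\ne\emptyset}\hat g(U)^2\le\tfrac14.
$$
Hence some nonempty $U$ has $\hat g(U)\le-\frac12+7\delta$. The function $g$ differs from the indicator that $|U\cap I|$ is odd with probability $\frac12+\hat g(U)\le7\delta$.

Under the second distribution, the three membership signs of an element have mean zero, pairwise correlations $-1/3$, and a product of mean zero. So all three intersections with $U$ are odd with probability
$$
\tfrac18\big(1+3(-1/3)^{|U|}\big).
$$
If $|U|\ge2$, this is at least $1/9$. Then $\delta\ge1/9-21\delta$, which is false. Thus $U$ is a singleton. ∎

**Proposition 8.** *The probability that $Y\in T$ and no unit explains the output is at most $C\alpha+o(1)$.*

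*Proof.* For $I\subseteq[m+s]$ put $Q_I(y)=\Pr(Y=y\mid X_I)$. This is a function of $X_I$ with mean $p(y)$. For a given outcome of $X$, call $I$ *heavy* if $Q_I(Y)>\kappa$.

Fix $I$. Lemma 6, with $A=X_I$ and $B=X_{I^c}$, gives
$$
\Pr(Y\in T,\ \text{neither $I$ nor $I^c$ is heavy})\le2\alpha. \tag{3}
$$
Its first two hypotheses follow from the definition of heaviness. The third follows from $\theta\le\kappa/k$.

Next fix $I_1,I_2,I_3$ with no common element. The generalized Hölder inequality (Finner, 1992) states that nonnegative functions $f_a$ of $X_{I_a}$ satisfy $\mathbb E[f_1f_2f_3]\le\prod_a(\mathbb Ef_a^2)^{1/2}$. Taking $f_a=Q_{I_a}(y)^{1/2}$, we obtain
$$
\Pr(Y\in T,\ I_1,I_2,I_3\text{ are heavy})
\le\kappa^{-3/2}\sum_{y\in T}p(y)^{3/2}
\le\kappa^{-3/2}\theta^{1/2}=o(1). \tag{4}
$$

For a fixed outcome, let $g$ indicate the heavy sets. If $\mathbb Eg<\frac12-\delta$, then more than a $2\delta$ fraction of the sets $I$ have neither $I$ nor $I^c$ heavy. Average (3) over uniform $I$, and (4) over each distribution of triples. By Markov's inequality, the outcomes with $Y\in T$ for which a hypothesis of Lemma 7 fails have probability at most $250\alpha+o(1)$.

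For every other outcome with $Y\in T$, Lemma 7 supplies an index $j$. Both $I\cup\{j\}$ and $I^c\cup\{j\}$ are then heavy for at least a fraction $1-28\delta>1/2$ of the sets $I$. It therefore suffices to show, uniformly in a fixed $I$, that the following event has probability $o(1)$:

> $Y\in T$, no unit explains the output, and for some $j$ both $I\cup\{j\}$ and $I^c\cup\{j\}$ are heavy.

We distinguish two cases.

*The observed value of $X_j$ has probability at least $s^3\theta$.* One of $I,I^c$ already contains $j$. For the other, dropping the conditioning on $X_j$ multiplies the conditional probability by at least $s^3\theta$. Hence
$$
Q_I(Y)\,Q_{I^c}(Y)>\kappa^2s^3\theta.
$$
For fixed $y$, the variables $Q_I(y)$ and $Q_{I^c}(y)$ are independent. By Markov's inequality, this case has probability at most
$$
\sum_{y\in T}\frac{p(y)^2}{\kappa^2s^3\theta}\le\kappa^{-2}s^{-3}=o(1).
$$

*The observed value of $X_j$ has probability less than $s^3\theta$.* Since $s^3\theta<s^{-2}$, the index $j$ belongs to an active hidden unit, and $\pi_j<s^3\theta$. This unit does not explain the output, so $p_j(Y)<s^{-7}$. Given $h_j=1$, the variables $Q_{I\cup\{j\}}(y)$ and $Q_{I^c\cup\{j\}}(y)$ are independent, each with mean $p_j(y)$. This case therefore has probability at most
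$$
\sum_{j:\,\pi_j<s^3\theta}\pi_j\sum_{y:\,p_j(y)<s^{-7}}\frac{p_j(y)^2}{\kappa^2}
\le m\theta\, s^{-4}\kappa^{-2}\le\kappa^{-2}s^{-3}=o(1).
$$
∎

### 5.4 Bounding the Total Activation Probability

We first show that a given string appears only in lists of small total activation probability.

**Lemma 9.** *For every $y$, we have $\sum_{j:\,y\in L_j}\pi_j\le4s^{14}\theta$.*

*Proof.* We may assume $y\in T$. The variables $(h_j-\pi_j)/\sqrt{\pi_j(1-\pi_j)}$ are orthonormal. Bessel's inequality for $\mathbf 1[Y=y]$ gives
$$
\sum_j\frac{\pi_j}{1-\pi_j}\big(p_j(y)-p(y)\big)^2\le p(y)\le\theta.
$$
If $y\in L_j$, then $p_j(y)-p(y)\ge s^{-7}/2$. ∎

Put $Y^{+j}=H(Z+w_j)$ and $Y^{-j}=H(Z-w_j)$. By independence,
$$
\text{the law of $(Y,Y^{+j})$ given $h_j=0$ equals the law of $(Y^{-j},Y)$ given $h_j=1$.} \tag{5}
$$

**Proposition 10.** *For every $R\ge1$ there is a set $J\subseteq[m]$ with $\sum_{j\in J}\pi_j\le16R$ such that*
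$$
\Pr(Y\in T,\ \text{no unit of $J$ explains the output})\le C\alpha+CR^{-1/2}+o(1).
$$

*Proof.* First we show that switching off an explaining unit almost always changes many outputs. A Hamming ball of radius $s/4$ has at most $2^{0.82s}$ elements. By (5), the bound $\Pr(h_j=0)\ge1/2$, and Lemma 9,
$$
\begin{aligned}
\sum_j\Pr\big(h_j=1,\,Y\in L_j,\,d_H(Y,Y^{-j})\le \tfrac s4\big)
&\le2\sum_j\pi_j\Pr\big(Y^{+j}\in L_j,\,d_H(Y,Y^{+j})\le \tfrac s4\big)\\
&\le2\,\mathbb E\sum_{y:\,d_H(y,Y)\le s/4}\ \sum_{j:\,y\in L_j}\pi_j\\
&\le8s^{14}2^{0.82s}\theta=o(1).
\end{aligned}\tag{6}
$$

For each output $i$, order the hidden units by decreasing $|w_{ji}|$. Let $J_i$ be the shortest initial segment with $\sum_{j\in J_i}\pi_j\ge R$, or all of $[m]$ if there is no such segment. In either case $\sum_{j\in J_i}\pi_j\le2R$. Let $J$ consist of the units that belong to at least $s/8$ of the sets $J_i$. Double counting gives $\sum_{j\in J}\pi_j\le16R$.

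Let $D_i$ be the event that $Y_i\ne Y_i^{-j}$ for some $j\notin J_i$. It is empty unless $J_i\ne[m]$ and $\tau_i:=\min_{j\in J_i}|w_{ji}|$ is positive. In that case it implies $|Z_i|\le\tau_i$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose that the real variables $\xi_j$ are independent, and that $\xi_j$ lies in any closed interval of length $t$ with probability at most $1-\gamma_j$. Then their sum lies in any such interval with probability at most $C(\sum_j\gamma_j)^{-1/2}$.

Apply this to the summands of $Z_i$, with $t=\tau_i/2$. We can take $\gamma_j=\pi_j$ for $j\in J_i$, and $\gamma_j=0$ for the other summands. Covering $[-\tau_i,\tau_i]$ by four intervals gives $\Pr(D_i)\le CR^{-1/2}$.

If some $j\notin J$ has $d_H(Y,Y^{-j})>s/4$, then more than $s/8$ of the events $D_i$ occur. By Markov's inequality, this has probability at most $CR^{-1/2}$. Together with (6) and Proposition 8, this proves the claim. ∎

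### 5.5 Dense Targets

**Proposition 11.** *For every $\varepsilon\in(0,1)$ there is an $\alpha\in(0,1]$ such that the following holds for every fixed $K\ge1$ and all sufficiently large $s$. Suppose that $S$ is $\alpha$-evasive, that $q(S)\ge1-\varepsilon/5$, and that $q(y)\le K2^{-s}$ on $S$. Then*
$$
\operatorname{err}_m(q)\ge1-\varepsilon\qquad\text{for all } m\le\frac{\varepsilon^2\,2^s}{150Kk}.
$$

*Proof.* Take $\theta=5K2^{-s}/\varepsilon$, which satisfies (2). Let $J$ be given by Proposition 10 with $R=\alpha^{-2/3}$, and put
$$
J'=\{j\in J:\pi_j\ge\theta/\kappa\}.
$$
The probability that some unit of $J\setminus J'$ is active is at most $m\theta/\kappa\le\varepsilon/5$. For $j\in J'$ and $y\in T$, we have $p_j(y)\le\theta/\pi_j\le\kappa$.

Independently of $X$, let $A$ take the value $j\in J'$ with probability $\pi_j/(16R)$. With the remaining probability it takes a dummy value, whose weight vector is zero. Set
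$$
B=X,\qquad V=H(w_A+Z),\qquad E=\{A\in J',\ h_A=0,\ V\in L_A\}.
$$
By (5), $\Pr(E,V=y\mid A)\le\kappa$. By Lemma 9,
$$
\Pr(E,V=y\mid B)\le4s^{14}\theta\le\kappa/k.
$$
Lemma 6 therefore applies. Using (5) again,
$$
\frac1{32R}\sum_{j\in J'}\pi_jp_j(L_j)\le\Pr(E)\le2\alpha.
$$
The sum on the left bounds the probability that a unit of $J'$ explains the output. Hence
$$
p(T)\le\varepsilon/5+64R\alpha+C\alpha+CR^{-1/2}+o(1)\le\varepsilon/5+C\alpha^{1/3}+o(1).
$$

Finally, $q(S\setminus T)\le K2^{-s}/\theta=\varepsilon/5$. It follows that
$$
\sum_y\min\{p(y),q(y)\}\le q(S^c)+q(S\setminus T)+p(T)\le\tfrac35\varepsilon+C\alpha^{1/3}+o(1).
$$
Choose $\alpha$ so that $C\alpha^{1/3}\le\varepsilon/5$. The remaining $\varepsilon/5$ absorbs the $o(1)$ term and the discretization error. ∎

### 5.6 Targets with Large Minimum Distance

If the target strings are far apart, each list effectively contains one string.

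**Proposition 12.** *Suppose that $S$ is $\alpha$-evasive and has the form*
$$
S=\{(u,Pu,f(u)):u\in\{0,1\}^n\},
$$
*where $n\ge0.95s$, the map $f$ is arbitrary, and $P:\mathbb F_2^n\to\mathbb F_2^r$ is linear and surjective. Suppose that the code $\{(u,Pu)\}$ has minimum distance at least $\sqrt s\log s$. Let $q$ be uniform on $S$ and let $N=2^n$. Then, uniformly in $m\le N$,*
$$
\operatorname{err}_m(q)\ge1-m/N-C\alpha-o(1).
$$

*Proof.* Take $\theta=s/N$, which satisfies (2). Let $J$ be given by Proposition 10 with $R=(\log s)^{1/6}$. We may discard units with empty lists from $J$. For $j\in J$, let $c_j$ maximize $p_j$ on $L_j$, and put $\rho_j=p_j(L_j\setminus\{c_j\})$.

The strings $c_j$ have total $q$-mass at most $m/N$, and $q(S\setminus T)\le1/s$. Applying Proposition 10 to the remaining strings of $S$ gives
$$
\sum_y\min\{p(y),q(y)\}\le\frac mN+\sum_{j\in J}\pi_j\rho_j+C\alpha+o(1). \tag{7}
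$$
It remains to show that the sum on the right is $o(1)$.

Let $\tilde X$ be an independent copy of $X$, with corresponding variables $\tilde Z$ and $\tilde Y^{+j}$. Let $J^*$ be the random set of units $j\in J$ for which both $Y^{+j}$ and $\tilde Y^{+j}$ belong to $L_j$. Define
$$
\Phi=\sum_{j\in J^*}\pi_j\sum_{i\le n+r}\big|Y_i^{+j}-\tilde Y_i^{+j}\big|.
$$
Two independent samples from $p_j$ are distinct elements of $L_j$ with probability
$$
p_j(L_j)^2-\sum_{y\in L_j}p_j(y)^2\ge p_j(L_j)\,\rho_j\ge\rho_j^2.
$$
By (5) and the assumption on the minimum distance,
$$
\mathbb E\Phi\ge\tfrac14\sqrt s\,\log s\sum_{j\in J}\pi_j\rho_j^2. \tag{8}
$$

For an upper bound, fix $X$ and $\tilde X$. Put $\zeta_i=1$ if $Z_i\ge\tilde Z_i$, and $\zeta_i=-1$ otherwise. Let
$$
\Lambda(y)=\sum_{i\le n+r}\zeta_i\,(y_i-\tfrac12).
$$
Since $H$ is monotone, $\zeta_i(Y_i^{+j}-\tilde Y_i^{+j})\ge0$ for every $j$. Therefore
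$$
\Phi=\sum_{j\in J^*}\pi_j\big(\Lambda(Y^{+j})-\Lambda(\tilde Y^{+j})\big).
$$

Under $q$, each of $u$ and $Pu$ is uniformly distributed. Hoeffding's inequality, applied to each of these two blocks, shows that at most $4s^{-18}N$ strings of $S$ have $|\Lambda(y)|>6\sqrt{s\ln s}$. By Lemma 9, the units whose lists contain such a string have total activation probability at most $16s^{-3}$. Each of them contributes at most $s\pi_j$ to $\Phi$. Every other unit contributes at most $12\pi_j\sqrt{s\ln s}$. Thus
$$
\Phi\le192R\sqrt{s\ln s}+16s^{-2}.
$$

Comparison with (8) gives $\sum_{j\in J}\pi_j\rho_j^2\le CR/\sqrt{\log s}$. By Cauchy–Schwarz,
$$
\sum_{j\in J}\pi_j\rho_j\le CR(\log s)^{-1/4}=o(1).
$$
The claim follows from (7). ∎

## 6 Proofs for Deep and Undirected Networks

We now construct evasive sets using networks of polynomial size. This is possible because a grid has only $k^2$ entries, however large the shallow network from which it came.

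### 6.1 Evasive Sets from Limited Independence

**Lemma 13.** *Let $\mu\ge6$. Let $S$ be a random subset of $\{0,1\}^s$ such that $\Pr(D\subseteq S)\le2^{-\mu|D|}$ whenever $|D|\le k^2$. Then $S$ is $(6/\mu)$-evasive with probability at least $1-2^{-k^2}$.*

*Proof.* Consider coordinate $i$ of a grid, and order the columns by the $i$-th entries of their vectors. Each row then consists of zeros followed by ones. So this coordinate has at most $k!\,(k+1)^k\le(k+1)^{2k}$ possible patterns. The number of grids is at most
$$
(k+1)^{2ks}\le s^{4ks}\le2^{4k^2}.
$$
The entries of a grid give at most $2^{k^2}$ sets of strings. Any such set of size at least $6k^2/\mu$ lies in $S$ with probability at most $2^{-6k^2}$. A union bound completes the proof. ∎

A *character* on $\{0,1\}^n$ is a function $\chi_U(u)=(-1)^{\sum_{i\in U}u_i}$. We combine a small-bias family of characters, in the sense of Naor and Naor (1993), with Gaussian coefficients. Below, $\gamma$ denotes a standard normal variable.

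**Lemma 14.** *Let $n\le s$ and $M=200k^4s$. There are characters $\chi_1,\dots,\chi_M$ such that the random function*
$$
G(u)=M^{-1/2}\sum_{l=1}^M\gamma_l\chi_l(u),
$$
*with independent standard normal coefficients $\gamma_l$, has the following properties.*

1. *Its values are standard normal, with pairwise correlations at most $1/(10k^2)$ in absolute value.*
2. *For $t\le k^2$ distinct points $u_1,\dots,u_t$ and any intervals $B_1,\dots,B_t$,*
$$
\Pr\big(G(u_a)\in B_a\text{ for all }a\big)\le\prod_{a=1}^t\Big(1.11\,\Pr\big(\sqrt{1.1}\,\gamma\in B_a\big)\Big).
$$

*Proof.* The covariance of $G(u)$ and $G(u')$ is $M^{-1}\sum_l\chi_l(u\oplus u')$. Choose the characters independently and uniformly. For a fixed nonzero $u\oplus u'$, Hoeffding's inequality shows that the stated bound fails with probability at most $2e^{-s}$. There are fewer than $2^s$ such differences, so some choice of characters satisfies the first property.

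For this choice, the covariance matrix at $t\le k^2$ points has eigenvalues in $[0.9,1.1]$, by Gershgorin's theorem. The joint density is therefore at most $(1.1/0.9)^{t/2}\le1.11^t$ times that of $t$ independent centered normal variables of variance $1.1$. ∎

### 6.2 Two Hidden Layers

**Proposition 15.** *Let $s=n+r+\ell$ with $\ell\ge12$, and let $P:\mathbb F_2^n\to\mathbb F_2^r$ be linear. There is an $f:\{0,1\}^n\to\{0,1\}^\ell$ such that $S=\{(u,Pu,f(u))\}$ is $(12/\ell)$-evasive and the uniform distribution on $S$ belongs to $\overline{F_{0,s,s^7,s}}$.*

*Proof.* Take independent copies $G_1,\dots,G_\ell$ of the function in Lemma 14, all with the same characters. Put $f_i(u)=\mathbf 1[G_i(u)>0]$.

A set of $t\le k^2$ strings can lie in $S$ only if their first $n$ bits are distinct. In that case, membership prescribes the sign of each $G_i$ at $t$ points. This has probability at most $0.555^{\ell t}\le2^{-\ell t/2}$. By Lemma 13, $S$ is $(12/\ell)$-evasive with probability $1-o(1)$. Almost surely, no value $G_i(u)$ is zero.

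Let the first hidden layer generate a uniform $u$. For the second layer we use the standard expansion of a character into threshold functions (see Bruck, 1990):
$$
\chi_U(u)=1+2\sum_{t=1}^{|U|}(-1)^t\,\mathbf 1\Big[\sum_{i\in U}u_i>t-\tfrac12\Big].
$$
Include these threshold units for the $M$ characters, the $r$ rows of $P$, and the $n$ individual bits. This takes at most $(M+s)s\le s^7$ units.

Every bit of $(u,Pu,f(u))$ is then a threshold function of the second layer, with a nonzero margin. Scaling the weights and biases of the second and output layers to infinity gives the required distribution. ∎

When $\ell=o(s)$, polynomially bounded weights suffice for error $o(1)$. With probability $1-o(1)$, all Gaussian coefficients have absolute value at most $s$. The expected fraction of $u$ with $|G_i(u)|<1/s$ for some $i$ is at most $\ell/s$. Scaling by $s^2$ is therefore enough.

*Proof of Theorem 1.* Take $\alpha$ from Proposition 11. Apply Proposition 15 with $r=0$ and $\ell=\lceil12/\alpha\rceil$. The uniform distribution on $S$ satisfies the hypotheses of Proposition 11 with $K=2^\ell$, which depends only on $\varepsilon$. ∎

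*Proof of Theorem 2.* Put
$$
\ell=\lceil\sqrt s\,\rceil,\qquad r=\lceil2\sqrt s\log^2s\rceil,\qquad n=s-r-\ell.
$$
Choose $P$ uniformly at random. It is surjective with probability at least $1-2^{r-n}$. There are at most $(s+1)^{\sqrt s\log s}$ nonzero strings of length $n+r$ and weight less than $\sqrt s\log s$. Each has the form $(u,Pu)$ with probability at most $2^{-r}$. Hence some $P$ satisfies the assumptions of Proposition 12.

Choose $f$ by Proposition 15, and let $q$ be uniform on $S$. Since $12/\ell\to0$, Proposition 12 gives the lower bound for $m\le N=2^n$. For the upper bound, use a lookup network for the uniform distribution on $\min\{m+1,N\}$ strings of $S$. ∎

### 6.3 Restricted Boltzmann Machines

*Proof of Theorem 3.* Take $\alpha$ from Proposition 11, and take $G$ from Lemma 14 with $n=s$. For a large constant $\beta$, define
$$
q(y)=\frac{e^{\beta G(y)}}{\sum_{y'}e^{\beta G(y')}},\qquad S=\{y:\beta/2\le G(y)\le2\beta\}.
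$$
By Lemma 14, a set of $t\le k^2$ strings lies in $S$ with probability at most $(1.11\,e^{-\beta^2/8.8})^t$. If $\beta$ is large enough, Lemma 13 shows that $S$ is $\alpha$-evasive with probability $1-o(1)$.

Let $\psi$ be a fixed function with $\mathbb E\psi(\gamma)^2<\infty$. If two jointly normal standard variables have correlation $\rho$, their images under $\psi$ have covariance at most $|\rho|\operatorname{Var}\psi(\gamma)$. This follows by expanding $\psi$ in Hermite polynomials. Lemma 14 and Chebyshev's inequality thus give
$$
2^{-s}\sum_y\psi(G(y))\longrightarrow\mathbb E\psi(\gamma)
$$
in probability. In particular,
$$
2^{-s}\sum_ye^{\beta G(y)}\longrightarrow e^{\beta^2/2}>1,\qquad q(S)\longrightarrow\Pr(-\beta/2\le\gamma\le\beta).
$$
For large $\beta$, the hypotheses of Proposition 11 therefore hold with probability $1-o(1)$, with $K=e^{2\beta^2}$.

It remains to represent $q$. The function $\beta G$ is a sum of $M$ terms $\phi(\nu)$, where $\nu=\sum_{i\in U}y_i$ for some set $U$. RBMs represent such symmetric functions efficiently (Martens et al., 2013). We give a direct construction.

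For one term, put $c_0=c_s=\Gamma$ and
$$
c_t=2\Gamma+\phi(t+1)-2\phi(t)+\phi(t-1),\qquad 0<t<s.
$$
As $\Gamma\to\infty$, for integers $0\le\nu\le s$,
$$
\sum_{t=0}^s\operatorname{sp}\big(c_t(\nu-t)\big)=\sum_{t=0}^sc_t\max\{\nu-t,0\}+\ln2+o(1).
$$
Comparing second differences shows that the sum on the right is $\phi(\nu)+\Gamma\nu^2$ plus an affine function.

Thus $M(s+1)$ hidden units produce $\beta G$, up to $o(1)$, an affine function, and a nonnegative combination of products $y_iy_{i'}$ with $i\ne i'$. On binary arguments, $\operatorname{sp}(c(y_i-y_{i'}))$ is an affine function plus
$$
\big(2\ln2-\operatorname{sp}(c)-\operatorname{sp}(-c)\big)\,y_iy_{i'}.
$$
This coefficient takes every nonpositive value as $c$ varies. One further unit per pair therefore cancels the unwanted products, and the visible biases cancel the affine part. The total number of hidden units is at most $M(s+1)+s^2\le s^7$. ∎

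## 7 Proofs for Arbitrary Targets

Both upper bounds use a classical partition, derived from the Hamming code and used in circuit synthesis by Lupanov. Write $e_i$ for the $i$-th unit vector.

**Lemma 16.** *For $d\ge1$, the cube $\{0,1\}^d$ has a partition into at most $2^{d+1}/(d+1)$ sets, each consisting of Hamming neighbors of a single string, called its center.*

*Proof.* Choose $a$ with $2^a\le d<2^{a+1}$, and enumerate $\mathbb F_2^a$ as $v_1,\dots,v_{2^a}$. Take as centers the kernel of the map $x\mapsto\sum_{i\le2^a}x_iv_i$. For each $x$, there is exactly one $i\le2^a$ for which $x\oplus e_i$ is a center. This gives $2^{d-a}\le2^{d+1}/(d+1)$ parts. ∎

### Approximation with Constant Error

*Proof of Proposition 4.* By continuity, we may assume that $q$ is strictly positive. We use one observation twice. If independent events have odds $o_1,o_2,\dots$ summing to one, then the $i$-th event alone occurs with probability
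$$
o_i\Big/\prod_l(1+o_l)\ge o_i/e.
$$

Partition $\{0,1\}^s$ by Lemma 16 into parts $\Sigma_j$ with centers $c_j$. Give hidden unit $j$ the odds $q(\Sigma_j)$, and set the output biases to zero. Choose $w_j$ so that, when $j$ alone is active, output $i$ differs from the $i$-th bit of $c_j$ with odds $q(c_j\oplus e_i)/q(\Sigma_j)$ whenever $c_j\oplus e_i\in\Sigma_j$. For the other outputs, let these odds tend to zero.

Any limit $p$ of these distributions satisfies $p(y)\ge e^{-2}q(y)$ for all $y$. ∎

### Minimum Width

*Proof of Theorem 5.* For the lower bound, consider the face of $\Delta_{d,s}$ consisting of kernels supported on outputs of even parity. Its dimension is $2^d(2^{s-1}-1)$.

By compactness, every kernel in $\overline{F_{d,m,s}}$ is the composition of some $K_1\in\overline{F_{d,m}}$ with some $K_2\in\overline{F_{m,s}}$. The rows of $K_2$ are product distributions. As Merkh and Montúfar (2019, Section 8) observe, a product distribution supported on even strings is a point mass. So if the composition lies in the face, every row of $K_2$ reached with positive probability is a point mass.

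The composition is then the image of $K_1$ under one of finitely many linear maps, namely those induced by functions $\{0,1\}^m\to\{0,1\}^s$. The set $F_{d,m}$ is parametrized rationally by the exponentials of its $m(d+1)$ parameters. Its closure, and every linear image of that closure, is therefore semialgebraic of dimension at most $m(d+1)$. Finitely many such sets can cover the face only if
$$
m(d+1)\ge2^d(2^{s-1}-1).
$$
For $d=0$, this matches the sufficiency of $2^{s-1}-1$ hidden units (Merkh and Montúfar, 2019, Proposition 5).

For the upper bound, let $d\ge1$ and take a strictly positive target kernel. Fix an enumeration of all $2^s$ output strings, and use the corresponding output bias from (1). Partition the inputs by Lemma 16.

To a part $\Sigma$ with center $c$, assign a block of $2^s-1$ hidden units with the outgoing weights of (1). Give each unit an affine input of the form
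$$
\Gamma\big(1-d_H(x,c)\big)+\sum_{i=1}^d a_i\,|x_i-c_i|.
$$
If $c\oplus e_i\in\Sigma$, choose $\sigma(a_i)$ to be that unit's activation probability in the lookup network for the row $c\oplus e_i$ of the target. Otherwise put $a_i=-\Gamma$.

As $\Gamma\to\infty$, the block has the required distribution at every $x\in\Sigma$. All its units are active at $x=c$, and all are inactive at the remaining inputs. Add one unit with input $\Gamma(\frac12-d_H(x,c))$, whose outgoing weight vector is minus the sum of those of the block. This cancels the block at $x=c$.

In the limit, only the block whose part contains $x$ contributes to the output. Scaling the output layer then gives the target kernel. The construction uses $2^s$ units per part, and hence at most $2^{d+s+1}/(d+1)$ in total. ∎

## 8 Conclusion

A second hidden layer can reduce the size of a stochastic feedforward network from nearly $2^s$ to a polynomial in $s$. So can replacing directed connections by undirected ones. Neither large weights nor a large fixed error tolerance removes the difference. The reason is that a shallow network can spread its mass over an evasive set only through rarely active units, each of which accounts for few output strings.

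### Open Problems

- Our separations are exponential in the number of outputs. Is there a small deep network whose kernel requires $2^{(1-o(1))(d+s)}$ hidden units in a shallow network, for $d$ at least comparable to $s$?

- Close the logarithmic gap between Theorem 1 and Proposition 4. At a sufficiently small constant error, can a polynomial-size deep network require $\Omega(2^s)$ units in a shallow approximation?

- Our targets have randomly chosen coefficients. Find a deterministic construction, and determine whether $O(s)$ units in the deep network can give a comparable separation.

- Is there a converse to Theorem 3, in which a small shallow feedforward network requires an exponentially large RBM with unrestricted weights?

- Is there a superpolynomial separation between two and three hidden layers? Our proof uses the independence of the units in the last hidden layer, and so does not extend to this case.
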